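# Learning How Much to Explore in an Auction Environment

Claude

*Autonomous unpublished manuscript*

## Abstract

We study repeated auctions in which one ad with an uncertain click-through rate meets a random competing bid in each period, and the rates of different ads may be arbitrarily correlated. We assume that each rate is known to within $\varepsilon$ and is bounded away from 0 and 1, that competing bids have bounded density and mean, and that every ad wins a constant share of its auctions without help. If an ad's rate has standard deviation $\sigma$ and is independent of the others, its optimal bid exceeds its expected value by $O(\sigma^2)$ at every discount factor $\delta$. For small $\varepsilon$, $\sigma\le\varepsilon/2$, and $\delta$ close enough to 1, we construct correlated markets in which the excess is of order $\sigma\varepsilon^4/(1-\delta)$. We also prove that no correlation can produce a larger order as $\delta\to1$.

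**Keywords:** Auctions, Correlated values, Explore/exploit, Value of information

## 1. Introduction

An auctioneer who shows an ad learns something about its click-through rate, so an efficient auction adds a value of learning to the ad's expected value. Hummel and McAfee (2016) argue that this term is very small when competing bids are random. They find that it is proportional to the variance of the ad's value divided by its number of impressions, while familiar bandit algorithms add a multiple of the standard deviation (Auer et al., 2002). They reach the same conclusion for ads with correlated values.

Their analysis of correlation fixes the market and the discount factor and lets every ad accumulate impressions. A machine learning system, however, often faces more ad-context pairs than it will ever show, and relies on correlation to predict their values. This paper asks how large the value of learning can then be. We keep the features that favor a small answer: rates are interior and known to within $\varepsilon$, competing bids have bounded density and mean, and each ad receives a constant share of its possible impressions for free.

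We find that the standard deviation returns. Let $N\approx1/(1-\delta)$ be the horizon. For small $\varepsilon$, $\sigma\le\varepsilon/2$, and large $N$, we construct a market in which an ad with standard deviation $\sigma$ has a value of learning of at least
$$\sigma\varepsilon^4N/80-O_\varepsilon(\sqrt N\log N).$$
An ad whose value is almost exactly known may therefore deserve to outbid every competitor. We also prove an upper bound of $O(\sigma(1+\varepsilon^4N))$ for every prior that meets our assumptions. All three exponents are thus exact on long horizons.

The click in our example has almost no effect on the current estimate of any other ad. It is valuable because it tells the auctioneer how much to explore later. A one-step look-ahead rule misses this effect and assigns the click a value of at most $1/N$. The example does not contradict the fixed-market limit of Hummel and McAfee, but it shows that no bound in terms of an ad's own uncertainty can hold uniformly over markets and horizons. Their conclusion about total efficiency is more robust: under our assumptions, exploration adds only $O(\varepsilon^4)$ per period for any correlation.

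Apart from Hummel and McAfee (2016), the closest work is Li et al. (2010), which studies the value of learning in sponsored search. We know of no earlier result that determines its worst-case size under correlation. Russo and Van Roy (2018) give bandit examples in which an action is valuable because it reveals which other action is best. Our example uses a different channel, since free impressions quickly reveal any single bit that matters much for predictions.

A second literature shows that random contexts can make greedy decisions nearly optimal (Woodroofe, 1979; Sarkar, 1991; Kannan et al., 2018; Bastani et al., 2021). For smoothed linear bandits, Raghavan et al. (2023) show that a batched greedy rule has optimal Bayesian regret up to polylogarithmic factors. Singhvi et al. (2026) prove first-order optimality in an isotropic Gaussian model. These results concern total regret, and our example shows that nearly optimal greedy performance is compatible with arbitrarily large optimal bonuses.

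Finally, we borrow several ideas. Weak signals usually have negligible marginal value (Radner and Stiglitz, 1984), but have first-order value at a kink of the value function (De Lara and Gossner, 2020). Our task is to produce such a kink, on the scale of the whole horizon, despite smooth competition and free exploration. We do so with linear codes (Elias, 1955), superposition coding (Cover, 1972), and small-bias sets (Naor and Naor, 1993). Our upper bound uses the chain rule for information in the spirit of Russo and Van Roy (2016).

## 2. The Model

We use the model in Section 7 of Hummel and McAfee (2016), with all cost-per-click bids equal to 1. There are $m$ ad-context pairs, which we call ads. Their click-through rates $x=(x_a)$ are drawn once from a known prior $\mu$.

In each period $t=0,1,\dots$, an ad $a_t$ is drawn independently with probabilities $\pi_a>0$. The auctioneer sees $a_t$ and bids $z_t$ on its behalf. The highest competing bid $y_t$ is then drawn independently from a distribution $F_{a_t}$ on $[0,\infty)$ with density $f_{a_t}$. If $y_t\le z_t$, the ad is shown and is clicked with probability $x_{a_t}$. The history $H_t$ records the ads, competing bids, and observed click outcomes before period $t$.

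Bidding $z$ for an ad worth $u$ causes an expected efficiency loss of
$$L_a(u,z)=\int_z^u(u-y)f_a(y)\,dy.$$
Payoffs are discounted by $\delta=e^{-1/N}$, so $N\le1/(1-\delta)\le N+1$. Let $R_s(\mu)$ be the expected discounted loss of a strategy $s$, and let $R(\mu)$ be the smallest such loss.

Write $\bar x_a$ and $\sigma_a$ for the mean and standard deviation of $x_a$. If $\mu'$ is the posterior after one impression of $a$, the *value of learning* is
$$\lambda_a=\delta\,\big(R(\mu)-E[R(\mu')]\big).$$
It is nonnegative because $R$ is concave. In the Bellman equation the bid minimizes $E[L_a(x_a,z)]-F_a(z)\lambda_a$, whose derivative is $f_a(z)(z-\bar x_a-\lambda_a)$. The *optimal strategy* therefore bids $\bar x_a+\lambda_a$, computed from the current posterior. The *greedy strategy* bids $\bar x_a$.

We call a market *$(K,\varepsilon)$-regular* if each ad has a number $l_a$ such that:

- $x_a\in[l_a,l_a+2\varepsilon]\subseteq[1/K,1-1/K]$ almost surely;
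- $F_a(l_a)\ge1/K$;
- $F_a$ has density at most $K$ and mean at most 1.

The second condition guarantees free exploration. The dependence among the rates is unrestricted, and every posterior of a regular market is regular. Throughout, $C$ denotes constants that depend only on $K$.

## 3. Preliminaries

We begin with two cases in which the variance does control the value of learning. Proofs are collected in the appendix.

**Observation 1** *In a $(K,\varepsilon)$-regular market, $\lambda_a\le K^2\sigma_a^2/2$ for every $\delta$ if $x_a$ is independent of the other rates. The same bound holds for any correlation if the model is changed so that all future click outcomes are observed whether or not the ad is shown.*

A larger value of learning must therefore involve both correlation and the auctioneer's control over future data.

## 4. A Market with a Large Value of Learning

Our main result is the following.

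**Theorem 2** *For every sufficiently small $\varepsilon>0$ there is a constant $C_\varepsilon$ with the following property. For all $N\ge C_\varepsilon$ and $0<\sigma\le\varepsilon/2$, there is a $(4,\varepsilon)$-regular market with $O(N^6)$ equally likely ads in which an ad with mean $1/2$ and standard deviation $\sigma$ has value of learning at least*
$$\frac{\sigma\varepsilon^4N}{80}-C_\varepsilon\sqrt N\log N.$$

To describe the market, let $\mathrm{kl}(u,v)$ be the relative entropy between Bernoulli distributions with means $u$ and $v$. Set
$$\kappa=\mathrm{kl}(\tfrac12+\varepsilon,\tfrac12),\qquad \beta=\frac{(e-1)\varepsilon^2}{6e},\qquad n_0=(\tfrac14+\beta)N,$$
$$d=\left\lceil\frac{\kappa n_0}{\log2}\right\rceil,\qquad d'=\left\lceil\frac{\kappa N}{2\log2}\right\rceil,\qquad D=\lceil2N^2\rceil.$$

The hidden state is $(S,\theta,r)$. The bit $S$ equals 1 with probability $q$. If $S=1$, then $\theta$ is uniform on a fixed $d$-dimensional subspace $\Theta$ of $\mathbb F_2^D$. If $S=0$, then $\theta$ is uniform on all of $\mathbb F_2^D$. The vector $r$ is independent and uniform on $\mathbb F_2^{d'}$. Call this prior $\mu_q$. Thus $S$ says whether $\theta$ is simple enough to learn within the horizon.

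Choose $n=\lceil2N^4(D+d'+1)\rceil$ pairs $(\alpha_i,\alpha_i')\in\mathbb F_2^D\times\mathbb F_2^{d'}$ such that
$$\Big|\frac1n\sum_{i=1}^n(-1)^{\alpha_i\cdot\theta+\alpha_i'\cdot r}\Big|\le N^{-2}\quad\text{for all }(\theta,r)\ne0.\tag{1}$$
Such pairs exist, since by Hoeffding's inequality a random list fails with probability at most $2^{D+d'+1}e^{-n/(2N^4)}<1$. The market has $2n+1$ equally likely ads.

- There are $n$ *contested* ads. The $i$th has sign $\chi_a=(-1)^{\alpha_i\cdot\theta}$ and rate $\frac12+\varepsilon\chi_a$. Its competing bid is uniform on $[0,1]$.
- There are $n$ *uncontested* ads. The $i$th has sign $\chi_a=(-1)^{\alpha_i\cdot\theta+\alpha_i'\cdot r}$ and rate $\frac12+\varepsilon\chi_a$. Its competing bid is uniform on $[0,\frac14]$, so showing it is always correct.
- There is one *probe*, with rate $\frac12+\sigma(S-q^*)/\sqrt{q^*(1-q^*)}$. Its competing bid is uniform on $[0,1]$.

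The prior is $\mu_{q^*}$, where $q^*\in[\frac25,\frac35]$ comes from Lemma 4 below. The probe is the ad in Theorem 2. All rates lie within $\varepsilon$ of $\frac12$, so the market is $(4,\varepsilon)$-regular for $\varepsilon\le\frac14$.

To see how this market works, suppose $S=1$ and let $k^c$ and $k^u$ count contested and uncontested impressions. The first $N/2$ uncontested impressions are used up by the nuisance vector $r$. The auctioneer can predict almost nothing until $k^c+(k^u-N/2)^+$ reaches about $n_0$, and then learns $\theta$ all at once.

Bidding $\frac12$ yields contested impressions at rate $\frac14$ and uncontested ones at rate $\frac12$. Learning $\theta$ by period $\tau N$ thus takes $Ng(\tau)$ extra impressions, where
$$g(\tau)=\beta+\frac{1-\tau}4-\frac{(\tau-1)^+}2.$$
This vanishes at $\tau_0=1+4\beta/3$. The benefit of learning at time $\tau N$, less the cost of the extra impressions, is about $N$ times
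$$\phi(q,\tau)=\frac{q\varepsilon^2e^{-\tau}}4-\frac{(g(\tau)^+)^2}{e^\tau-1}.$$
The next lemma makes this precise and shows that adaptive bidding does essentially no better.

**Lemma 3** *Fix a sufficiently small $\varepsilon$ and let $w=\sqrt N\log N$. For large $N$, uniformly in $q\in[0,1]$ and $\sigma\le\varepsilon/2$:*

*(a) $R(\mu_q)\ge N\big[\varepsilon^2/4-\max_{1/5\le\tau\le\tau_0}\phi(q,\tau)\big]-O_\varepsilon(w)$.*

*(b) $R(\mu_q)\le N\big[\varepsilon^2/4-\phi(q,\tau)\big]+O_\varepsilon(w)$ for each $\tau\in[1-3\beta,\tau_0]$.*

*(c) The greedy strategy loses at least $N\big[\varepsilon^2/4-\phi(q,\tau_0)\big]-O_\varepsilon(w)$.*

An extra impression advances the discovery of $\theta$ by $4/3$ periods if discovery comes after period $N$, and by 4 periods if it comes before. Exploration therefore has increasing returns, and a cautious plan can tie with an aggressive one.

**Lemma 4** *For all sufficiently small $\varepsilon$ there are $q^*\in[\frac25,\frac35]$ and two maximizers $\tau_1<\tau_2$ of $\phi(q^*,\cdot)$ on $[\frac15,\tau_0]$. As $\varepsilon\to0$,*
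$$q^*\to\frac12,\qquad\frac{\tau_1-1}\beta\to-2,\qquad\frac{\tau_2-1}\beta\to\frac23,\qquad\frac{\phi(q^*,\tau_1)-\phi(q^*,\tau_0)}{\beta^2}\to\frac1{4(e-1)}.$$

An impression of the probe moves $q$ by an amount of order $\sigma$ and breaks the tie. The payoffs of the two plans have slopes in $q$ that differ by order $\varepsilon^4N$. The product of these two quantities is the leading term in Theorem 2.

## 5. An Upper Bound on the Value of Learning

We now show that the example is extremal on long horizons. Fix any $(K,\varepsilon)$-regular market and let
$$Q=\min\Big\{\frac{\varepsilon^4}{1-\delta},\ m\varepsilon^2\Big\}.$$
Call a strategy $s$ *admissible* if it always bids at least $l_{a_t}$, as the greedy and optimal strategies do. Its *cost of exploration* is
$$M_s=\sum_t\delta^tE[L_{a_t}(\bar x_t^s,z_t^s)],$$
where $\bar x^s_t$ is the posterior mean of the current ad given the history of $s$.

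**Lemma 5** *If $s$ is admissible and $o$ is the optimal strategy, then $R_s(\mu)-R(\mu)+M_o\le2M_s+CQ$.*

So any admissible strategy that spends little on exploration is nearly optimal, and the optimal strategy itself spends little. It follows that the optimal strategy is insensitive to errors in the prior.

**Lemma 6** *Let $o$ be the optimal strategy for $\mu$, and let $\nu$ be a prior with density $\rho$ with respect to $\mu$. Then $R_o(\nu)-R(\nu)\le C(1+Q)\sqrt{E_\mu[\rho^2]}$.*

Applying this lemma to the strategies followed after a click and after no click gives our bound.

**Theorem 7** *In every $(K,\varepsilon)$-regular market, for every $\delta$ and every ad $a$,*
$$\lambda_a\le C\sigma_a\Big(1+\min\Big\{\frac{\varepsilon^4}{1-\delta},\ m\varepsilon^2\Big\}\Big).$$

Theorems 2 and 7 immediately give the worst-case order.

**Corollary 8** *Fix $K\ge4$, a sufficiently small $\varepsilon$, and $0<\sigma\le\varepsilon/2$. Let $\lambda^*(\delta)$ be the supremum of $\lambda_a$ over ads with standard deviation $\sigma$ in $(K,\varepsilon)$-regular markets. Then*
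$$\frac{\sigma\varepsilon^4}{80}\le\liminf_{\delta\to1}(1-\delta)\lambda^*(\delta)\le\limsup_{\delta\to1}(1-\delta)\lambda^*(\delta)\le C\sigma\varepsilon^4.$$

Theorem 7 also explains why the effect cannot be seen in a fixed regular market. With $m$ fixed, the value of learning stays bounded as $\delta\to1$. Linear growth in $N$ requires $m=\Omega(N)$, and Theorem 2 shows that polynomially many ads suffice.

## 6. Knowledge Gradients

The knowledge gradient computes $\lambda_a$ with $R(\mu)$ replaced by the loss from bidding the current means forever. In their one-ad model, Hummel and McAfee (2016, Theorem 13) show that this overstates the value of learning, provided that an impression lowers the value of all future learning. In our market the comparison is reversed.

**Theorem 9** *In the market of Theorem 2, for $N$ large given $\varepsilon$, the knowledge gradient raises the probe's bid by at most $1/N$.*

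For fixed $\sigma$ and $\varepsilon$, the rule thus understates the value of learning by a factor of $\Omega(N^2)$. One-step rules are known to undervalue measurements that are useful only when repeated (Frazier and Powell, 2010). Here the probe will almost certainly not be seen again within the horizon, and a single impression is already worth order $N$.

## 7. Performance Guarantees

A large value of learning for one ad need not make exploration important for the market as a whole.

**Theorem 10** *In every $(K,\varepsilon)$-regular market, the loss of the greedy strategy exceeds the optimal loss by at most $C\min\{\varepsilon^4/(1-\delta),\,m\varepsilon^2\}$. In the market of Theorem 2, for $N$ large given $\varepsilon$, it exceeds the optimal loss by at least $\varepsilon^4N/700$.*

Active exploration is therefore worth $O(\varepsilon^4)$ per period under any correlation. What correlation can do is concentrate this gain. In our example, one impression is worth a fraction of order $\sigma$ of the gain from all future exploration.

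## 8. Conclusion

In regular markets on long horizons, the worst-case value of learning is of order $\sigma\varepsilon^4/(1-\delta)$. The variance-based bid of Hummel and McAfee (2016) therefore has no uniform extension to correlated ads, although greedy ranking remains nearly efficient.

Our example is a worst case that is tuned to the discount factor, and we do not claim that real click-through rates resemble it. For fixed $\varepsilon$, our bounds match when $\sigma$ is large compared with $(\log N)/\sqrt N$. We leave open the exact order for smaller $\sigma$, and the number of ads that is needed between $N$ and $N^6$.

## Appendix A. Proofs of Theorems

We drop the subscript on $F$ and $L$ when the ad is clear. With $G(u)=\int_0^uF$, we have $L(u,z)=G(u)-G(z)-F(z)(u-z)$. Since $f\le K$, and hence $|u-y|\ge|F(u)-F(y)|/K$,
$$\frac{(F(u)-F(z))^2}{2K}\le L(u,z)\le\frac K2(u-z)^2.\tag{2}$$
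Direct calculation and (2) give
$$L(u,z)=L(u,v)+L(v,z)+(u-v)(F(v)-F(z))\le K(u-v)^2+2L(v,z).\tag{3}$$
If $v$ is the conditional mean of $u$ given information that determines $z$ and the ad, then (3) yields
$$E[L(u,z)]=E[L(u,v)]+E[L(v,z)].\tag{4}$$
The same identity holds for $\mathrm{kl}$. Finally, for $v\in[1/K,1-1/K]$, Pinsker's inequality and the chi-squared bound give
$$2(u-v)^2\le\mathrm{kl}(u,v)\le2K(u-v)^2.\tag{5}$$

**Proof of Observation 1:** Under independence, the auctions for $a$ and the remaining auctions are separate problems, since the sum of their value functions solves the Bellman equation. Let $W$ be the optimal discounted surplus that $a$ creates over the competing bids. Its Bellman equation is $(1-\delta)W=\pi_aG(\bar x_a+\lambda_a)$. Knowing $x_a$ can only help, so $(1-\delta)W\le\pi_aE[G(x_a)]$. Therefore
$$G(\bar x_a)+\lambda_a/K\le G(\bar x_a+\lambda_a)\le E[G(x_a)]\le G(\bar x_a)+K\sigma_a^2/2.$$

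If all outcomes are observed, greedy bidding is optimal. Let $Y$ be one extra outcome for $a$, and let $\bar x_t'$ and $\bar x_t$ be the posterior means in period $t$ with and without $Y$. By (2), (4), and (5), the gain from $Y$ is at most $\frac K4\sum_tE[\mathrm{kl}(\bar x_t',\bar x_t)]$. By the chain rule, this sum is the mutual information between $Y$ and the whole history. That is at most $I(Y;x)=E[\mathrm{kl}(x_a,\bar x_a)]\le2K\sigma_a^2$. ∎

**Proof of Lemma 3:** Constants in this proof may depend on $\varepsilon$. We first remove the probe. Coupling the two markets until the probe first appears shows that this changes the optimal and greedy losses by at most $\sum_t\delta^t(t+1)/m=o(1)$.

Each period is now contested with probability $\frac12$. We need only consider strategies that show every uncontested ad and bid in $[0,1]$. Let $b_t=z_t-\frac12$ in contested periods and $b_t=0$ otherwise. Uncontested periods have no loss, and the loss in a contested period is
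$$\tfrac12(b_t-\varepsilon\chi_{a_t})^2=\tfrac12b_t^2+\tfrac12\varepsilon^2-\varepsilon b_t\chi_{a_t}.\tag{6}$$

Code each observed outcome as $Y_j=\pm1$. Let $\Lambda^c_t(\theta')$ and $\Lambda^u_t(\theta',r')$ be the products of $1+2\varepsilon\chi_{a_j}(\theta',r')Y_j$ over the $k^c_t$ contested and $k^u_t$ uncontested impressions before period $t$. These are likelihood ratios against fair coin flips.

Call an event *rare* if its probability decays faster than every power of $N$, uniformly over $q$ and strategies. At the true state, the logarithm of each factor has conditional mean $\kappa$. By Azuma's inequality, outside a rare event the following hold for all $t\le3N$:
$$|\log\Lambda^c_t(\theta)-\kappa k^c_t|\le\frac{\kappa w}8,\qquad|\log\Lambda^u_t(\theta,r)-\kappa k^u_t|\le\frac{\kappa w}8,\tag{7}$$
$$\Big|k^u_t-\frac t2\Big|\le w,\qquad\Big|k^c_t-\frac t4-\sum_{j<t}b_j\Big|\le w,\qquad\sum_{\substack{j<t\\ j\text{ contested}}}\delta^{-j}\le\frac N2(e^{t/N}-1)+w.\tag{8}$$

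*Step 1: almost nothing is learned before the threshold.* Let $T$ be the first $t$ at which
$$k^c_t+(k^u_t-N/2)^+\ge n_0-w,$$
or $\lceil2N\rceil$ if that is earlier. There is at most one impression per period, so $T\ge N/5$ for large $N$.

Let $Z_t$ be the prior average of $\Lambda^c_t\Lambda^u_t$. Every value of $\theta$ has prior probability at most $2^{-d}$. The posterior probability of the true $\theta$ is therefore at most
$$\frac{2^{-d}\Lambda^c_t(\theta)}{Z_t}\Big[2^{-d'}\Lambda^u_t(\theta,r)+2^{-d'}\sum_{r'\ne r}\Lambda^u_t(\theta,r')\Big].\tag{9}$$

Since $Z_t$ is the density of the history with respect to its law under fair coin flips, $P(Z_t\le e^{-\kappa w/8})\le e^{-\kappa w/8}$. Given the state, the periods contribute independent factors to $\Lambda^u_t(\theta,r')$, because every uncontested ad is shown. For $r'\ne r$, each factor has mean at most $1+N^{-2}$ by (1). So the second term in brackets has mean at most 2, and it exceeds $e^{\kappa w/8}$ only on a rare event.

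When $t<T$, we have $k^c_t<n_0-w$ and $k^c_t+k^u_t<n_0+N/2-w$. By (7), outside a rare event (9) is then at most
$$e^{3\kappa w/8}\big[e^{\kappa(k^c_t+k^u_t-n_0-N/2)}+e^{\kappa(k^c_t-n_0)}\big]\le2e^{-5\kappa w/8}.$$
Let $c_t=\sum_{\theta'}P(\theta=\theta'\mid H_t)^2$. This is the conditional mean, given $H_t$, of the posterior probability of the true $\theta$. Hence $E[c_t1_{t<T}]\le N^{-2}$ for large $N$.

Now let $\psi$ be any function of $(S,H_t)$ with $|\psi|\le1$. Expand $E[\psi\chi_a\mid H_t]^2$ using two independent draws from the posterior, and average over the ads of either family. By (1), the result is at most $c_t+N^{-2}$. Thus
$$E\big[1_{t<T}\,E[\psi\chi_{a_t}\mid H_t,a_t]^2\big]\le2N^{-2}.\tag{10}$$

Let $q_t=P(S=1\mid H_t)$. Bayes' rule gives
$$|q_{t+1}-q_t|\le4\varepsilon\,\big|E[(S-q_t)\chi_{a_t}\mid H_t,a_t]\big|.$$
Since $q_t$ is a martingale, (10) implies $E[(q_T-q)^2]=O(1/N)$. Consequently,
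$$E[S\delta^T]=E[q_T\delta^T]=qE[\delta^T]+O(N^{-1/2}).\tag{11}$$

*Step 2: parts (a) and (c).* By (10) with $\psi=1$, the last term of (6) contributes $O(1)$ in expectation over all periods before $T$.

From $T$ onward, we count only the loss when $S=0$. Each likelihood factor lies in $[\frac12,\frac32]$. So for $t\le N^2$, every value of $\theta$ has probability at most $2^{-D}3^t\le N^{-2}$ given $H_t$ and $S=0$. The argument for (10) shows that $E[\chi_a\mid H_t,S=0]^2$ averages at most $2N^{-2}$ over contested ads. The expected loss in period $t$, given $H_t$ and $S=0$, is thus at least $\frac{\varepsilon^2}4(1-2N^{-2})$.

Periods after $N^2$ have total weight $o(1)$. Summing over periods and using (11), we obtain
$$R_s(\mu_q)\ge E\Big[\sum_{t<T}\frac{\delta^tb_t^2}2\Big]+\frac{\varepsilon^2N}4\big(1-qE[\delta^T]\big)-O(\sqrt N).$$

Put $\tau=T/N$. When (8) holds, the uncontested impressions alone reach the threshold by period $\lceil2N\rceil$, so the threshold is met at $T$. Then (8) gives
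$$\sum_{t<T}b_t\ge Ng(\tau)-3w.\tag{12}$$
By Cauchy–Schwarz, the last part of (8), and $\tau\ge\frac15$,
$$\sum_{t<T}\frac{\delta^tb_t^2}2\ge\frac{((Ng(\tau)-3w)^+)^2}{N(e^\tau-1)+2w}\ge\frac{N(g(\tau)^+)^2}{e^\tau-1}-O(w).$$
Hence $R_s(\mu_q)\ge N(\varepsilon^2/4-E[\phi(q,\tau)])-O(w)$. Since $\phi(q,\cdot)$ is nonincreasing beyond $\tau_0$, this proves (a).

For the greedy strategy, (10) gives $E\sum_{t<T}|b_t|=O(1)$, so (12) gives $E[g(\tau)^+]=O(w/N)$. Since $g(\tau)\ge(\tau_0-\tau)/4$ for $\tau\le\tau_0$, we also have $\phi(q,\tau)\le\phi(q,\tau_0)+g(\tau)^+$. This proves (c).

*Step 3: part (b).* Fix $\tau\in[1-3\beta,\tau_0]$. In contested periods $t<\tau N$, use
$$b_t=\frac{2g(\tau)e^{t/N}}{e^\tau-1},$$
which lies in $[0,\frac12]$ for small $\varepsilon$. Then use $b_t=0$ until $T'=\lceil\tau N+16w\rceil$.

The expected number of contested impressions before $T'$ is $T'/4+Ng(\tau)+O(1)$. Outside a rare event, both impression counts are within $w$ of their means, and so
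$$k^c_{T'}+(k^u_{T'}-N/2)^+\ge n_0+w.\tag{13}$$

At time $T'$, accept a candidate $\theta'\in\Theta$ if
$$\Lambda^c_{T'}(\theta')\ge2^de^{\kappa w/2}\qquad\text{or}\qquad\Lambda^c_{T'}(\theta')\Lambda^u_{T'}(\theta',r')\ge2^{d+d'}e^{\kappa w/2}\ \text{ for some }r'.$$
The bids so far depend only on the period and the ad's family. For $\theta'\ne\theta$, (1) therefore shows that each of these products has mean at most $(1+N^{-2})^{T'}\le2$ given the state. By Markov's inequality and a union bound, a false candidate is accepted with probability at most $4e^{-\kappa w/2}$.

If (13) holds, then either $k^c_{T'}\ge n_0+w$ or $k^c_{T'}+k^u_{T'}\ge n_0+N/2+w$. When $S=1$, (7) shows in either case that the true $\theta$ is accepted for large $N$.

From $T'$ onward, bid the rates implied by the accepted candidate on contested ads if there is exactly one such candidate. Otherwise bid $\frac12$. Outside a rare event, the expected loss per period is then 0 if $S=1$ and $\varepsilon^2/4$ if $S=0$.

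Before $T'$, the terms $b_t^2/2$ in (6) have expected discounted sum $Ng(\tau)^2/(e^\tau-1)+O(1)$. The cross terms sum to $O(1)$, since a random contested sign has mean at most $2^{-d}+N^{-2}$ in absolute value. The total loss is thus at most
$$\frac{Ng(\tau)^2}{e^\tau-1}+\frac{\varepsilon^2N}4(1-q\delta^{T'})+O(1).$$
Since $\delta^{T'}=e^{-\tau}-O(w/N)$, this proves (b). ∎

**Proof of Lemma 4:** Write $\tau=1+\beta u$ and define
$$h_\varepsilon(q,u)=\frac{e-1}{\beta^2}\Big[\phi(q,1+\beta u)-\frac{q\varepsilon^2}{4e}\Big].$$
As $\varepsilon\to0$, this converges uniformly on compact subsets of $[\frac25,\frac35]\times(-\infty,\frac43]$ to
$$h(q,u)=-\frac{3qu}2-\Big(1-\frac u4-\frac{u^+}2\Big)^2.$$
We have $h_\varepsilon(q,0)=-1$. For $u<0$ with $\tau\ge\frac15$, we have $h_\varepsilon(q,u)\le\frac{3e}2|u|-(1+|u|/4)^2$. Maximizers over $u\le0$ therefore stay in a bounded set.

On $u\le0$, the function $h(q,\cdot)$ has the unique maximizer $4-12q$, with value $9q^2-6q$. On $[0,\frac43]$ it has the unique maximizer $\frac43(1-q)$, with value $q^2-2q$. The difference between these values is $4q(2q-1)$, which changes sign at $q=\frac12$ and has no other zero in $[\frac25,\frac35]$.

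The two corresponding maxima of $h_\varepsilon$ are continuous in $q$ and converge uniformly to these values. For small $\varepsilon$ they are therefore equal at some $q^*$, and $q^*\to\frac12$. Their maximizers converge to $-2$ and $\frac23$. The last limit follows from $h(\frac12,-2)-h(\frac12,\frac43)=\frac14$. ∎

**Proof of Theorem 2:** The probe's rate depends only on $S$, so one impression turns $\mu_{q^*}$ into some $\mu_{q'}$, with $E[q']=q^*$. The quantity $E[(q'-q^*)^+]$ equals the covariance of $S$ with the click, which is $\sigma\sqrt{q^*(1-q^*)}$.

Apply Lemma 3(a) at $q^*$. Apply Lemma 3(b) at $q'$, using $\tau_1$ after a click and $\tau_2$ otherwise. Both lie in $[1-3\beta,\tau_0]$ for small $\varepsilon$. Since $\phi$ is affine in $q$ and the two plans tie at $q^*$,
$$R(\mu_{q^*})-E[R(\mu_{q'})]\ge\frac{N\varepsilon^2}4(e^{-\tau_1}-e^{-\tau_2})\,\sigma\sqrt{q^*(1-q^*)}-O_\varepsilon(w).$$
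By Lemma 4, the coefficient of $\sigma N$ is asymptotic, as $\varepsilon\to0$, to
$$\frac{\varepsilon^2}4\cdot\frac{8\beta}{3e}\cdot\frac12=\frac{e-1}{18e^2}\,\varepsilon^4.$$
The result follows because $(e-1)/(18e^2)>1/80$ and $\delta\to1$ as $N\to\infty$. ∎

**Proof of Lemma 5:** Run $s$ and $o$ with the same rates, ads, competing bids, and potential clicks. Let $H_t$ pool their histories, and let $\bar x_t=E[x_{a_t}\mid H_t,a_t]$. Define
$$A=\sum_t\delta^tE[L(\bar x_t,z^s_t)],\qquad B=\sum_t\delta^tE[L(\bar x_t,z^o_t)].$$
Both are finite, since $L\le2$ when the competing bid has mean at most 1. By (4), $A-B=R_s(\mu)-R(\mu)\ge0$ and $B\ge M_o$. It therefore suffices to prove $A\le2M_s+CQ$.

By (4), (2), (5), and $F(z^s_t)\ge1/K$,
$$A\le M_s+\frac{K^2}4\sum_t\delta^tE\big[F(z^s_t)\,\mathrm{kl}(\bar x_t,\bar x^s_t)\big].\tag{14}$$
Let $i_t=E[\mathrm{kl}(x_{a_t},\bar x_t)\mid H_t,a_t]$, and let $H^s_j$ be the history of $s$ alone. The chain rule gives
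$$I(x;H^s_j)=\sum_{t<j}E\big[F(z^s_t)\big(i_t+\mathrm{kl}(\bar x_t,\bar x^s_t)\big)\big],$$
$$I(x;H_j)=\sum_{t<j}E\big[\max\{F(z^s_t),F(z^o_t)\}\,i_t\big].$$
The first quantity is at most the second for every $j\ge1$. Multiplying by $(1-\delta)\delta^{j-1}$ and summing over $j$, we find
$$\sum_t\delta^tE\big[F(z^s_t)\,\mathrm{kl}(\bar x_t,\bar x^s_t)\big]\le\sum_t\delta^tE\big[(F(z^o_t)-F(z^s_t))^+\,i_t\big].$$

Let $J=\sum_t\delta^tE[i_t^2]$. Insert $F(\bar x_t)$ between the two winning probabilities and use (2) and Cauchy–Schwarz. The right side is then at most $\sqrt{2KJ}(\sqrt A+\sqrt B)\le2\sqrt{2KJA}$. Now (14) gives $A\le M_s+A/2+K^5J/4$, and hence $A\le2M_s+K^5J/2$.

It remains to show that $J\le CQ$. By (5), $i_t$ is at most $2K$ times the posterior variance of $x_{a_t}$. Thus $i_t\le2K\varepsilon^2$ and $J\le C\varepsilon^4/(1-\delta)$.

Also, $i_t^2\le4K^2E[(x_{a_t}-v)^4\mid H_t,a_t]$ for any estimate $v$ based on $(H_t,a_t)$. Consider the auction for $a$ that follows $j\ge1$ earlier auctions for $a$. Count the clicks in those earlier auctions whose competing bid was at most $l_a$, and let $v$ be this count divided by $jF_a(l_a)$. These clicks were observed because $s$ is admissible.

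Given $x$, the estimate $v$ averages $j$ independent variables in $[0,K]$ with mean $x_a$, so $E[(x_a-v)^4]\le3K^4/j^2$. Summing over ads and over $j$,
$$J\le Cm\Big(\varepsilon^4+\sum_{j\ge1}\min\{\varepsilon^4,j^{-2}\}\Big)\le Cm\varepsilon^2.\qquad∎$$

**Proof of Lemma 6:** Write $\|\rho\|=\sqrt{E_\mu[\rho^2]}\ge1$. Along the history of $o$, let $\bar x_t$ and $\tilde x_t$ be the posterior means computed from $\mu$ and from $\nu$. Let $\ell_t=L(\bar x_t,z_t)\in[0,2]$ and $X=\sum_t\delta^t\ell_t$.

Lemma 5 with $s$ greedy gives $E_\mu[X]\le CQ$. It applies equally to every posterior, so $E_\mu[\sum_{j>t}\delta^j\ell_j\mid H_{t+1}]\le CQ$. Expanding the square,
$$E_\mu[X^2]\le(2+2CQ)E_\mu[X]\le C(1+Q)^2.$$
Hence $E_\nu[X]=E_\mu[\rho X]\le C(1+Q)\|\rho\|$.

The relative entropy between the laws of any finite history under $\nu$ and $\mu$ is at most $E_\nu[\log\rho]\le2\log\|\rho\|\le2\|\rho\|$. By the chain rule,
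$$\sum_tE_\nu[F(z_t)\,\mathrm{kl}(\tilde x_t,\bar x_t)]\le2\|\rho\|.$$
Admissibility and (5) then give $\sum_tE_\nu[(\tilde x_t-\bar x_t)^2]\le K\|\rho\|$. By (3), the cost of exploration of $o$ under $\nu$ satisfies
$$\sum_t\delta^tE_\nu[L(\tilde x_t,z_t)]\le K^2\|\rho\|+2E_\nu[X]\le C(1+Q)\|\rho\|.$$
Now apply Lemma 5 under the prior $\nu$, with $o$ in the role of $s$. ∎

**Proof of Theorem 7:** If $\sigma_a=0$ then $\lambda_a=0$, so assume $\sigma_a>0$. Let $\mu_1$ and $\mu_0$ be the posteriors after a click and after no click. Let $R_1(x)$ and $R_0(x)$ be the losses, given $x$, of their optimal strategies. Then
$$E[R(\mu')]=E_\mu[x_aR_1(x)+(1-x_a)R_0(x)].$$
Put $\xi=x_a-\bar x_a$. Since $E_\mu[R_i]\ge R(\mu)$ for $i=0,1$,
$$R(\mu)-E[R(\mu')]\le E_\mu[\xi(R_0-R_1)].$$

Let $\eta=E[\xi^+]=E[\xi^-]$, and let $\nu_\pm$ have densities $\xi^\pm/\eta$ with respect to $\mu$. The right side equals
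$$\eta\,E_{\nu_+}[R_0-R_1]+\eta\,E_{\nu_-}[R_1-R_0],$$
which is at most
$$\eta\big(E_{\nu_+}[R_0]-R(\nu_+)\big)+\eta\big(E_{\nu_-}[R_1]-R(\nu_-)\big).$$
Each $\mu_i$ has density at least $1/K$ with respect to $\mu$. So the density of $\nu_\pm$ with respect to $\mu_i$ has second moment at most $K\sigma_a^2/\eta^2$ under $\mu_i$. By Lemma 6, each of the two terms is at most $C(1+Q)\sigma_a$. ∎

**Proof of Theorem 9:** Let $\bar x_a'$ be the mean of $x_a$ after an impression of the probe. By (4), the knowledge gradient adds
$$\frac{\delta}{(1-\delta)m}\sum_a\frac12\mathrm{Var}(\bar x_a'),$$
where the sum runs over the contested ads and the probe. Under any $\mu_{q'}$, the argument for (10) shows that $(\bar x_a'-\frac12)^2$ averages at most $\varepsilon^2(2^{-d}+N^{-2})$ over contested ads. For large $N$, the bid therefore rises by at most $(N+1)(\varepsilon^2N^{-2}+1/m)\le1/N$. ∎

**Proof of Theorem 10:** The greedy strategy is admissible and has $M_s=0$, so Lemma 5 gives the upper bound. In the market of Theorem 2, parts (b) and (c) of Lemma 3 show that its excess loss is at least
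$$N[\phi(q^*,\tau_1)-\phi(q^*,\tau_0)]-O_\varepsilon(w).$$
By Lemma 4, the term in brackets is asymptotic to $(e-1)\varepsilon^4/(144e^2)$ as $\varepsilon\to0$. The result follows because $(e-1)/(144e^2)>1/700$. ∎
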